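\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\begin{document}

\title{On the Exact Representation of Piecewise Linear Functions by ReLU DNNs: A Short Proof by Gluing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of He's theorem that every continuous piecewise linear function on $[0,1]$ with $N^2$ segments is a ReLU deep neural network (DNN) with two hidden layers of widths $3N+1$ and $3(N-2)$. We first write the usual one-hidden-layer formula on each block of the grid, with the ReLUs facing left and right on alternate blocks. We then observe that linear interpolation glues these formulas together exactly, with nothing to correct. The widths drop to $2N+1$ and $2N-3$. For $N^2L$ segments and $L+1$ hidden layers, the same identity gives width $4N$ in place of $6N+4$. Finally, a dimension count shows that the number of parameters has the optimal order.
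\end{abstract}

\section{Introduction and motivation}\label{sec:intro}

Many approximation results for ReLU deep neural networks (DNNs) rest on a statement about expressive power in one dimension: a continuous piecewise linear (CPwL) function with $P$ segments can be stored in a network with $\mathcal O(P)$ parameters, however these are divided between width and depth. With one hidden layer this is immediate, since each segment gets its own neuron. The essential case is that of two hidden layers, where $\mathcal O(N)$ neurons have to produce $N^2$ segments.

Shen, Yang and Zhang obtained such a representation outside $N$ exceptional segments. We recall their result in the form used in \cite{he}, for motivation only.

\begin{lemma}[Lemma 2.2 in \cite{syz19}]\label{lem:syz}
Let $f$ be CPwL with nodes $0=x_0<\cdots<x_{N^2}=1$. Some ReLU DNN with two hidden layers of width $2N+1$ agrees with $f$ at all nodes, and on every segment $[x_{i-1},x_i]$ for which $N$ does not divide $i$.
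\end{lemma}

The main theorem of He \cite[Theorem 3.1]{he} removes the exceptions, using widths $3N+1$ and $3(N-2)$, where $N\ge3$. He deduces that width $6N+4$ and $L+1$ hidden layers suffice for $N^2L$ segments. That proof, like the other exact constructions discussed below, spends additional neurons on keeping neighbouring parts of the grid from interfering with one another. This suggests the following question.

\begin{question}\label{que:glue}
Can the one-hidden-layer formulas for $f$ on consecutive blocks of the grid be joined directly into an exact representation, with no auxiliary nodes and no correction?
\end{question}

We show that they can. A kink at $t$ is produced equally well by ${\rm ReLU}(x-t)$ and by ${\rm ReLU}(t-x)$. If we use the first form on even blocks and the second on odd blocks, then no neuron switches between the end of one block and the start of the next. The network is therefore affine between blocks, as is $f$, and the two must agree there. In particular, the architecture of Lemma~\ref{lem:syz} already suffices for exact representation.

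Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:expres} proves the representation theorems for two hidden layers and for general depth, without using any outside result. Section~\ref{sec:optimal} proves their optimality, and Section~\ref{sec:conclusion} closes with a few remarks.

\subsection{Related work}

\paragraph{Exact representation of CPwL functions}
Daubechies, DeVore, Foucart, Hanin and Petrova \cite[Section 3]{ddfhp} expand $f$ in a basis of nested hat functions. They sort this basis into classes with separated supports and coefficients of one sign, and realize each class by one neuron. Their construction is refined in \cite{osb} to control the weights. He \cite{he} uses the nodal basis instead. A row of nodal hat functions is assembled from three neurons, and the result is verified by following the signs of the three inputs through six kinds of intervals.

The closest work, and the simplest earlier proof that we know, is due to Nagler \cite[Proposition 4.1]{nagler}, who also bounds the weights. As outlined in \cite[Section 4.2]{nagler}, it groups the nodes and uses functions $g_k^\pm$ that cross zero at the $k$-th node of every group, with slopes equal to the positive and negative parts of the slope jump of $f$. Up to orientation, our neurons are the same on the blocks. We claim no novelty for this choice, or for the shape of the identity \eqref{eq:main}, which goes back to \cite{syz19} together with the division into blocks. Nagler's argument has three further ingredients:
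\begin{enumerate}
\item a third boundary node in each group, at which the $g_k^\pm$ are brought back to zero;
\item the determination of the knots and slope jumps of the rectified functions ${\rm ReLU}(g_k^\pm)$;
\item a comparison with the slope jumps of $f$, showing that the rest of $f$ has knots only at boundary nodes.
\end{enumerate}
The proof below needs none of the three. Alternating the orientation replaces the first by a one-line sign check, and lowers the cost in the first layer from three neurons per block to two. The other two are avoided by gluing: our identity holds on the blocks by definition, and between them both of its sides are affine.

\paragraph{Alternating slopes}
Second-layer neurons whose inputs zigzag through zero have appeared before. Yun, Sra and Jadbabaie \cite{ysj} use them to fit finitely many data points. Plonka, Riebe and Kolomoitsev \cite[Theorem 3.9 and Lemma 3.10]{prk} use them to prescribe the positions of the breakpoints of a network, in a setting where the slope jumps cannot also be chosen freely. Here we use alternation to make the exceptional segments of Lemma~\ref{lem:syz} exact.

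\paragraph{Depth and lower bounds}
We pass from two hidden layers to many by the standard device of carrying the input features and a partial sum through the network \cite{ddfhp,syz20}. For optimality, He invokes a shattering theorem of Siegel \cite{siegel}. We use the more elementary dimension count of \cite{ylw} and \cite[Section 4.1]{yang}, and gain a factor of two in it by letting the nodes move.

\section{Notation and preliminaries}\label{sec:notation}

Let $\sigma(x)={\rm ReLU}(x)=\max\{0,x\}$, applied to vectors componentwise. We write $k=1:m$ for $k=1,\dots,m$.

\begin{notation}
We use the following classes of functions.
\begin{itemize}
\item $\mathcal N_{(N_1,\dots,N_L)}$ consists of the functions
\[
A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1
\]
on $[0,1]$, where $A_\ell:\mathbb R^{N_{\ell-1}}\to\mathbb R^{N_\ell}$ is affine and $N_0=N_{L+1}=1$. If all $L$ hidden layers have width $N$, we write $\mathcal N_N^L$.
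\item A grid $\mathcal T=\{a=x_0<\cdots<x_P=b\}$ has $P+1$ nodes $x_i$ and $P$ segments $[x_{i-1},x_i]$. The space $\Sigma_{\mathcal T}$ consists of the continuous functions on $[a,b]$ that are affine on each segment. The interpolant $\mathcal I_{\mathcal T}(f)$ is the element of $\Sigma_{\mathcal T}$ that agrees with $f$ at the nodes.
\item $\mathcal A_P$ is the union of the spaces $\Sigma_{\mathcal T}$ over all grids on $[0,1]$ with $P$ segments.
\end{itemize}
\end{notation}

Since we may add unused nodes or neurons, $\mathcal A_P$ increases with $P$, and $\mathcal N_{(N_1,\dots,N_L)}$ increases with each width. For $c\in\mathbb R$ we put $c^\pm=\max\{0,\pm c\}$, so that
\begin{equation}\label{eq:pm}
c\,\sigma(y)=\sigma(c^+y)-\sigma(c^-y)\qquad\text{for all } y\in\mathbb R.
\end{equation}

\section{Expressive power of ReLU DNNs on an interval}\label{sec:expres}

We begin with the classical formula for one hidden layer, stated for both orientations. We then glue copies of it to obtain two hidden layers, and finally spread the resulting sum over more layers.

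\subsection{ReLU networks with one hidden layer}

\begin{lemma}\label{lem:one}
Let $\mathcal T=\{a<t_1<\cdots<t_m<b\}$, $g\in\Sigma_{\mathcal T}$ and $\varepsilon\in\{-1,1\}$. There are an affine function $w$ and real numbers $c_k$ such that
\[
g(x)=w(x)+\sum_{k=1}^m c_k\,\sigma\bigl(\varepsilon(x-t_k)\bigr)\qquad\text{on }[a,b].
\]
In particular, $g$ is an affine function of the $m+1$ neurons
\[
h_{\mathcal T}(x):=\bigl(\sigma(x-a),\sigma(x-t_1),\dots,\sigma(x-t_m)\bigr).
\]
\end{lemma}

\begin{proof}
For either sign $\varepsilon$, the slope of $\sigma(\varepsilon(x-t))$ jumps by $1$ at $t$. Take $c_k$ to be the slope jump of $g$ at $t_k$. Then $g$ minus the sum has no slope jumps, so it is affine. For the last claim, take $\varepsilon=1$ and use $x=a+\sigma(x-a)$ on $[a,b]$.
\end{proof}

\subsection{ReLU networks with two hidden layers}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
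Let $n\ge1$, $m\ge0$ and $f\in\mathcal A_{n(m+2)-1}$. There are a grid $\mathcal S$ on $[0,1]$ with $2n-1$ segments and functions $w,u_k,v_k\in\Sigma_{\mathcal S}$ such that
\begin{equation}\label{eq:main}
f=w+\sum_{k=1}^m\bigl(\sigma(u_k)-\sigma(v_k)\bigr)\qquad\text{on }[0,1].
\end{equation}
Consequently, $f\in\mathcal N_{(2n-1,\,2m+1)}$.
\end{theorem}

\begin{proof}
List the $n(m+2)$ nodes of $f$ from left to right in $n$ groups
\[
a_j<t_{j1}<\cdots<t_{jm}<b_j,\qquad j=1:n,
\]
and let $\mathcal S=\{a_1<b_1<\cdots<a_n<b_n\}$. Its segments are the $n$ disjoint \emph{blocks} $[a_j,b_j]$ and the $n-1$ \emph{gaps} $[b_j,a_{j+1}]$. The function $f$ is affine on each gap.

\paragraph{On the blocks}
Apply Lemma~\ref{lem:one} to $f$ on $[a_j,b_j]$ with $\varepsilon=(-1)^j$. This defines $w$ on the block and gives coefficients $c_{jk}$. On the same block, set
\begin{equation}\label{eq:uv}
u_k(x)=(-1)^jc_{jk}^+\,(x-t_{jk}),\qquad v_k(x)=(-1)^jc_{jk}^-\,(x-t_{jk}).
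\end{equation}
By \eqref{eq:pm}, the identity \eqref{eq:main} holds on every block.

\paragraph{On the gaps}
Extend $w,u_k,v_k$ across the gaps by linear interpolation, so that they belong to $\Sigma_{\mathcal S}$ (see Fig.~\ref{fig:u}). Since $b_j>t_{jk}$ and $a_{j+1}<t_{j+1,k}$, the functions $(-1)^ju_k$ and $(-1)^jv_k$ are nonnegative at both ends of $[b_j,a_{j+1}]$. Hence no $u_k$ or $v_k$ changes sign on this gap, and both sides of \eqref{eq:main} are affine on it. They agree at its ends, which belong to blocks, so they agree throughout.

\paragraph{The network}
Take the $2n-1$ neurons $h_{\mathcal S}$ as the first hidden layer. By Lemma~\ref{lem:one}, all of $w,u_k,v_k$ are affine functions of this layer. Take $\sigma(u_k)$, $\sigma(v_k)$ for $k=1:m$ and $\sigma(w+C)=w+C$ as the second hidden layer, where $C=\max_{[0,1]}|w|$. By \eqref{eq:main}, $f$ is an affine function of these $2m+1$ neurons.
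\end{proof}

Theorem 3.1 and Corollary 3.1 of \cite{he} are special cases.

\begin{corollary}\label{cor:he}
For $N\ge1$ and $M\ge3$, we have
\[
\mathcal A_{NM}\subset\mathcal N_{(2N+1,\,2M-3)}\subset\mathcal N_{(3N+1,\,3(M-2))}.
\]
In particular, if $N\ge3$, then $\mathcal I_{\mathcal T}(f)\in\mathcal N_{(3N+1,\,3(N-2))}$ for every continuous $f$ and every grid $\mathcal T$ on $[0,1]$ with $N^2$ segments.
\end{corollary}

\begin{proof}
Take $n=N+1$ and $m=M-2$ in Theorem~\ref{thm:main}, and note that $(N+1)M-1\ge NM$ and $2M-3\le3(M-2)$.
\end{proof}

\subsection{From two hidden layers to arbitrary depth}

Evaluating $N$ terms of \eqref{eq:main} in each layer gives Theorem 3.2 of \cite{he}, with $4N$ in place of $6N+4$.

\begin{theorem}\label{thm:deep}
For all $N,L\ge1$, we have $\mathcal A_{N^2L}\subset\mathcal N_{4N}^{L+1}$.
\end{theorem}

\begin{proof}
Let $f\in\mathcal A_{N^2L}$. Since $N(NL+2)-1\ge N^2L$, Theorem~\ref{thm:main} applies with $n=N$ and $m=NL$. Put
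\[
F_\ell=w+\sum_{k=1}^{\ell N}\bigl(\sigma(u_k)-\sigma(v_k)\bigr),\qquad \ell=0:L,
\]
and choose $C$ so that every $F_\ell+C$ is nonnegative on $[0,1]$. Let the first hidden layer be $h_{\mathcal S}$. For $\ell=1:L$, let hidden layer $\ell+1$ consist of the $(2N-1)+1+2N=4N$ functions
\[
h_{\mathcal S},\qquad F_{\ell-1}+C,\qquad \sigma(u_k),\ \sigma(v_k)\quad\text{for }(\ell-1)N<k\le\ell N.
\]
Here $h_{\mathcal S}$ and $F_{\ell-1}+C$ are nonnegative, so $\sigma$ leaves them unchanged. Moreover, $u_k$, $v_k$ and $F_0=w$ are affine functions of $h_{\mathcal S}$, and $F_\ell$ is an affine function of layer $\ell+1$. Thus each layer is $\sigma$ of an affine function of the preceding one, and $f=F_L$ is an affine function of the last.
\end{proof}

\section{The optimality of the representation}\label{sec:optimal}

The architecture $\mathcal N_{(N_1,\dots,N_L)}$ has
\[
D=\sum_{\ell=1}^{L}(N_{\ell-1}+1)N_\ell+N_L+1
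\]
parameters. Theorem 4.2 of \cite{he} states that $D-1\ge P/6$ if it represents all of $\mathcal A_P$. A stronger bound follows from one standard fact: if $D<K$, the image of a locally Lipschitz map $\mathbb R^D\to\mathbb R^K$ has Lebesgue measure zero (see \cite[Theorem 2.8]{eg}).

\begin{theorem}\label{thm:lower}
If $\mathcal A_P\subset\mathcal N_{(N_1,\dots,N_L)}$, then $D\ge2P$.
\end{theorem}

\begin{proof}
Let $z_i=i/(2P)$ for $i=1:2P$, and let $E:\mathbb R^D\to\mathbb R^{2P}$ send the parameters of a network to its values at these points. This map is built from sums, products and $\sigma$, so it is locally Lipschitz.

Let $U\subset\mathbb R^{2P}$ be the nonempty open set defined by $y_{i-1}-2y_i+y_{i+1}>0$ for $1<i<2P$. For $y\in U$, the piecewise linear interpolant of the points $(z_i,y_i)$ is convex. Hence, for each $r=1:P$, the line through the points with indices $2r-1$ and $2r$ passes through or below all $2P$ points. The maximum of these $P$ affine functions belongs to $\mathcal A_P$ and takes the value $y_i$ at $z_i$ for every $i$. The image of $E$ therefore contains $U$, which forces $D\ge2P$.
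\end{proof}

Thus the $\mathcal O(N^2L)$ parameters in Theorem~\ref{thm:deep} are optimal in order. For $N^2$ segments, the architecture $\mathcal N_{(2N+1,\,2N-3)}$ has $4N^2+\mathcal O(N)$ parameters, which is asymptotically within a factor of two of the lower bound. The architecture in \cite[Theorem 3.1]{he} has $9N^2+\mathcal O(N)$.

\section{Conclusion}\label{sec:conclusion}

Exact representation with two hidden layers follows from two uses of the one-hidden-layer formula. Applied on each block with alternating orientation, it gives the second layer. Applied on the grid of block endpoints, it gives the first. This proves the representation theorems of \cite{he} with smaller widths. The application in \cite{he} to the Kolmogorov Superposition Theorem uses them only through the inclusion $\mathcal A_{N^2L}\subset\mathcal N_{6N+4}^{L+1}$, which Theorem~\ref{thm:deep} contains, and we have not repeated it.

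One question left open is the best constant. For each node $t_{jk}$, at least one of $c_{jk}^+$ and $c_{jk}^-$ vanishes, so about half of the second layer is idle on any given block. We do not know whether fewer than $(4-o(1))P$ parameters can represent all of $\mathcal A_P$ with two hidden layers.

\appendix
\section{A diagram for the proof of Theorem~\ref{thm:main}}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.05cm,y=0.9cm,font=\small]
\fill[black!10] (3,-1.6) rectangle (4,2.1);
\fill[black!10] (7,-1.6) rectangle (8,2.1);
\draw[->] (-0.3,0) -- (11.5,0) node[right] {$x$};
\foreach \p/\lab in {0/{a_1},3/{b_1},4/{a_2},7/{b_2},8/{a_3},11/{b_3}} {
  \draw[black!40,dotted] (\p,-1.6) -- (\p,2.1);
  \node[below] at (\p,-1.6) {$\lab$};
}
\draw[blue,very thick] (0,1.26) -- (3,-0.84);
\draw[blue,very thick] (4,-1.2) -- (7,1.8);
\draw[blue,very thick] (8,0.8) -- (11,-0.7);
\draw[blue,thick,dashed] (3,-0.84) -- (4,-1.2);
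\draw[blue,thick,dashed] (7,1.8) -- (8,0.8);
\fill (1.8,0) circle (2pt) node[above right] {$t_{1k}$};
\fill (5.2,0) circle (2pt) node[below right] {$t_{2k}$};
\fill (9.6,0) circle (2pt) node[above right] {$t_{3k}$};
\end{tikzpicture}
\caption{The function $u_k$ for $n=3$ and $c_{1k},c_{2k},c_{3k}>0$. The solid pieces are given by \eqref{eq:uv}. The dashed pieces join them across the shaded gaps and do not cross the axis. On a block with $c_{jk}\le0$, the solid piece would lie on the axis.}
\label{fig:u}
\end{figure}

\end{document}
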